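# A Distributed One-Step Estimator When Few Machines Answer Twice

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed one-step estimator contacts each machine twice, first for a local M-estimator and then for a gradient and a Hessian. We ask how many machines have to answer the second time. Suppose that $k$ machines hold $n$ observations each, $N=nk$, and only $s$ machines answer twice. We impute the missing gradients by quadratic regression on the local estimators. When $n,s\to\infty$, $k=o(n^3)$ and $k/(ns)\to c$, the resulting estimator has asymptotic covariance $(\Sigma+c\Gamma)/N$. Here $\Sigma/N$ is the covariance of the centralized estimator, and $\Gamma$ is a matrix form of Efron's statistical curvature. Thus any response rate much larger than $1/n$ gives full efficiency. We show that this covariance cannot be improved in general.

We also determine minimax rates. With any number of further gradient or Newton rounds among the responders, the optimal mean squared error is of order $N^{-1}+(sn^2)^{-1}$. With unrestricted replies it is of order $N^{-1}+(sn^3)^{-1}$. We find the corresponding rates when at least half of the machines fail in a data-dependent way.

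## 1 Introduction

When data are spread over many sites, a first answer from each site is often easier to obtain than a second. A device uploads its fitted model and goes offline. A hospital publishes an estimate and does not join the follow-up analysis. The central machine is then left with many local estimators and with only a few sites that it can still query.

The local estimators alone are not enough. Zhang, Duchi and Wainwright (2013) show that their average has mean squared error (MSE) $O(N^{-1}+n^{-2})$. The second term comes from a bias that averaging does not reduce, and it dominates when $k\gg n$. Huang and Huo (2015) reduce this bias by one Newton–Raphson update, which costs a second round of communication. They also allow communication failures, and show that failure probability $r$ leads to effective sample size $(1-r)N$. In their model, however, a machine contributes either all of its messages or none. A machine lost between the two rounds is discarded, although its local estimator has already arrived. This paper determines what that estimator is worth.

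We first review the methods that use all machines. Shamir, Srebro and Zhang (2014), Jordan, Lee and Yang (2019), Fan, Guo and Wang (2023), and Wu, Huang and Wang (2023) develop Newton-type methods that avoid sending Hessians. All of them collect a gradient from every machine. Yin (2022) regresses local gradients on local estimators in order to estimate the Hessian, and adjusts for bias with the data of the central machine. This gives efficiency for $k=o(n^2)$, again with every machine replying. Zhang et al. (2013) and Gu and Chen (2023) correct the bias with extra computation on every machine before the first round. That option is unavailable once the local estimators have been sent.

Two other works are close to ours. Tepavčević, Jakovetić and Savić (2026) give the central machine $p$ observations of its own, and ask how large $p$ must be for the centralized rate. For local bias of order $1/n$ and $k\gg n$, they show that sample-size weighting needs $p\gtrsim k^2$, and that using the central sample alone needs $p\gtrsim nk$. They leave other aggregation rules open. For $p$ a positive multiple of $n$, our results show that the minimax requirement over all rules is $p\gtrsim k/n$. Liu and Ihler (2014) study combinations of a fixed number of local maximum likelihood estimators in a known model, and identify statistical curvature as the second-order information loss. In our problem the data distribution is unrestricted apart from regularity conditions, and curvature enters the first-order covariance.

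We propose an imputed one-step estimator that uses exactly the messages of Huang and Huo. It remains efficient even when almost all second-round messages are lost, and we find its limiting covariance at the threshold. We then derive matching upper and lower bounds for two kinds of replies and two kinds of failure. The lower bounds rest on least squares models whose local estimators have exactly the same distribution, while their parameters differ by order $1/n$.

Section 2 sets out the problem and the estimators. Section 3 states the results, Section 4 evaluates them in two examples, and Section 5 concludes. The main proofs are in the appendix.

## 2 Problem Formulation

### 2.1 Notations

Let $m(x;\theta)$, $\theta\in\Theta\subset\mathbb R^d$, be a known criterion function, with $d$ fixed. Machine $i\in\{1,\dots,k\}$ holds a sample $S_i$ of size $n$. All $N=nk$ observations are i.i.d. from an unknown distribution $P$. For a sample $S$, put
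$$M_S(\theta)=\frac1{|S|}\sum_{x\in S}m(x;\theta),\qquad \theta_S\in\arg\max_{\theta\in\Theta}M_S(\theta),$$
with ties broken by a fixed measurable rule. We write $M_i,\theta_i$ when $S=S_i$, and $\hat\theta$ for the centralized estimator based on all data. The target $\theta_0$ maximizes $M_0(\theta)=\mathbb E\,m(X;\theta)$.

Gradients and Hessians are marked by dots. The vector obtained by applying the third derivative of $f$ to $u$ and $v$ is $f^{(3)}[u,v]$. Norms are Euclidean or operator norms. Let
$$H=\ddot M_0(\theta_0),\quad J=-H^{-1},\quad \psi(x)=J\dot m(x;\theta_0),\quad \kappa(x)=J\{\ddot m(x;\theta_0)-H\}.$$
Let $\kappa^\perp$ be the matrix of residuals when each entry of $\kappa$ is projected in $L^2(P)$ on the span of the coordinates of $\psi$. Define
$$\Sigma=\mathbb E[\psi\psi^t],\qquad \Gamma=\mathbb E[\kappa^\perp\,\Sigma\,(\kappa^\perp)^t].$$
For a correctly specified regular likelihood with $d=1$, we have $\Gamma=\gamma^2\Sigma$, where $\gamma$ is the curvature of Efron (1975).

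### 2.2 Failures and Messages

The central machine receives $\theta_1,\dots,\theta_k$ and forms $\theta^{(0)}=k^{-1}\sum_i\theta_i$. Afterwards only a set $R$ of $s\ge1$ machines responds. Their pooled sample is $S_R$, with criterion $M_R$ and maximizer $\theta_R$. For quantities $v_i$ indexed by machines, $\bar v$ is the average over all machines and $\bar v_R$ is the average over $R$.

We consider two kinds of failure.

- Under **ignorable** failure, $R$ is independent of the data. We condition on $R$ and treat it as fixed.
- Under **informative** failure, $R$ is a set of size $s$ chosen by an unknown, possibly random rule that may depend on all the data.

We also consider two kinds of replies. In both, the central machine knows $R$.

- With **criterion messages**, it may use the whole function $M_i$ for each $i\in R$. This covers any number of rounds of gradients, Hessians or modified local maximizations among the responders.
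- With **unrestricted messages**, it may use the sample $S_i$ for each $i\in R$.

### 2.3 Imputed One-step Estimator

The estimator is computed in four steps.

1. The central machine broadcasts $\theta^{(0)}$.
2. Each machine $i\in R$ returns $\dot M_i(\theta^{(0)})$ and $\ddot M_i(\theta^{(0)})$.
3. The central machine fits a polynomial map $\hat p:\mathbb R^d\to\mathbb R^d$ of degree at most two to the pairs $(\theta_i,\dot M_i(\theta^{(0)}))$, $i\in R$, by least squares.
4. It averages the fitted gradients of all $k$ machines and updates:
$$\theta^{\rm imp}=\theta^{(0)}-[\ddot M_R(\theta^{(0)})]^{-1}\,\frac1k\sum_{i=1}^k\hat p(\theta_i).$$

If the Hessian is singular, we keep $\theta^{(0)}$. Least squares residuals sum to zero, so for $s=k$ this is the estimator of Huang and Huo. The average in Step 4 is the regression estimator of survey sampling (Cochran, 1977; Deville and Särndal, 1992), with machines as the sampling units.

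### 2.4 Bias-corrected Averaging Estimators

To obtain MSE bounds for all $n,k,s$, we use three corrections of $\theta^{(0)}$. The first estimates the bias by comparing averaging with pooling among the responders:
$$\theta^{\rm diff}=\theta^{(0)}-\Big(\frac1s\sum_{i\in R}\theta_i-\theta_R\Big).$$

The other two use the classical second-order bias formula (Rilstone, Srivastava and Ullah, 1996). Put $H_S=\ddot M_S(\theta_S)$. With $\lambda$ from Assumption 3.2 below, let $J_S=-H_S^{-1}$ if $H_S\preceq-\lambda I/2$, and $J_S=0$ otherwise. For a vector $g$, a matrix $A$ and a function $f$, define
$$\Phi_S(g,A)=J_SAJ_Sg+\tfrac12J_SM_S^{(3)}(\theta_S)[J_Sg,J_Sg],$$
$$Q_S(f)=\Phi_S\big(\dot f(\theta_S),\ddot f(\theta_S)-H_S\big),\qquad \hat b(S)=\frac1{|S|}\sum_{x\in S}Q_S(m(x;\cdot)).$$
The refined estimator replaces a quadratic average over $s$ machines by one over $sn$ observations:
$$\theta^{\rm ref}=\theta^{\rm diff}+\frac1s\sum_{i\in R}Q_{S_R}(M_i)-\frac{\hat b(S_R)}n .$$

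For informative failure, let $\nu=\lceil\log(e^2k/s)\rceil$. Machine $i$ evaluates $\hat b$ on $2\nu-1$ disjoint blocks of size $\lfloor n/(2\nu-1)\rfloor$ and takes the coordinatewise median $\tilde b_i$. If $n<2\nu-1$, it sets $\tilde b_i=0$. This is the median device of Nemirovsky and Yudin (1983). Define
$$\theta^{\rm med}=\theta^{(0)}-\frac1{ns}\sum_{i\in R}\tilde b_i .$$

The estimator $\theta^{\rm diff}$ uses criterion messages. The estimators $\theta^{\rm ref}$ and $\theta^{\rm med}$ need products of derivatives at individual observations, so they use unrestricted messages. For $\theta^{\rm med}$, the reply is a single $d$-vector.

## 3 Main Results

Section 3.1 lists the assumptions. Section 3.2 treats the imputed one-step estimator, and Section 3.3 gives the minimax rates.

### 3.1 Assumptions

We use the conditions of Huang and Huo, with more derivatives and moments.

**Assumption 3.1 (parameter space).** The set $\Theta$ is compact and convex, and contains the ball of radius $\delta>0$ around $\theta_0$.

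**Assumption 3.2 (invertibility).** Each $m(x;\cdot)$ is concave on $\Theta$, and $H\preceq-\lambda I$ for some $\lambda>0$.

**Assumption 3.3 (smoothness).** Each $m(x;\cdot)$ is four times continuously differentiable near $\Theta$. Its derivatives of orders one to four are bounded on $\Theta$ by $B(x)$, where $\mathbb E B(X)^q\le G_q^q<\infty$ for all $q\ge1$.

Let $\mathcal P$ be the class of distributions that satisfy these assumptions for given $m,\Theta,\delta,\lambda$ and $(G_q)$. Constants $C$ depend only on this class.

### 3.2 Asymptotic Properties

In the first theorem the distribution may vary with $n$. This allows a direct comparison with the minimax bound that follows it.

**Theorem 3.4.** Let failure be ignorable, $n,s\to\infty$ and $k=o(n^3)$. Let $P=P_n\in\mathcal P$ satisfy $\Sigma(P_n)\to\Sigma\succ0$ and $\Gamma(P_n)\to\Gamma$.

(a) If $k/(ns)\to c\in[0,\infty)$, then
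$$\sqrt N(\theta^{\rm imp}-\theta_0)\xrightarrow{d}\mathbf N(0,\Sigma+c\Gamma).$$

(b) If $\Gamma(P_n)=0$ for all $n$ and $k/(n^2s)\to0$, then the limit is $\mathbf N(0,\Sigma)$.

The proof is in Appendix B. The condition $k=o(n^3)$ is not caused by the failures. It is the range in which the remainder $k^4N^{-4}$ in the bound of Huang and Huo is $o(N^{-1})$.

The next theorem shows that no estimator can guarantee a smaller covariance in terms of $\Sigma$ and $\Gamma$, even with further rounds of criterion messages.

**Theorem 3.5.** Let $\Sigma,\Gamma$ be any positive definite $d\times d$ matrices. Let failure be ignorable, $n,s\to\infty$ and $k/(ns)\to c\in(0,\infty)$. There are a quadratic criterion, a class $\mathcal P$ and subsets $\mathcal P_n\subset\mathcal P$ with the following properties.

(i) $\Sigma(P)\to\Sigma$ and $\Gamma(P)\to\Gamma$ uniformly over $P\in\mathcal P_n$.

(ii) For every estimator $\tilde\theta$ based on criterion messages, and every bounded, continuous, nondecreasing $\phi\ge0$,
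$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P_n}\mathbb E\,\phi\big(\sqrt N\|\tilde\theta-\theta_0\|\big)\ \ge\ \mathbb E\,\phi(\|Z\|),\qquad Z\sim\mathbf N(0,\Sigma+c\Gamma).$$

The proof is in Appendix C. By Theorem 3.4, $\theta^{\rm imp}$ attains equality when $k=o(n^3)$.

For independent failures we obtain the following refinement of Corollary 3.7 of Huang and Huo.

**Corollary 3.6.** Fix $P\in\mathcal P$ with $\Sigma\succ0$, and fix $r\in[0,1)$. Suppose that each machine delivers its first message with probability $1-r$, and then its second with conditional probability $\pi=\pi_n$, independently of the data and of other machines. Compute $\theta^{\rm imp}$ from the machines that delivered a first message. If $n\to\infty$, $k\pi\to\infty$, $k=o(n^3)$ and $1/(n\pi)\to c<\infty$, then
$$\sqrt{(1-r)N}\,(\theta^{\rm imp}-\theta_0)\xrightarrow{d}\mathbf N(0,\Sigma+c\Gamma).$$

*Proof.* Let $k'$ and $s$ count the first and second messages. Then $k'/k\to1-r$ and $s/(k'\pi)\to1$ in probability. Every subsequence has a further subsequence along which both limits hold almost surely. Along it, apply Theorem 3.4(a) conditionally on the failures, and then use bounded convergence. ∎

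Discarding the incomplete machines gives effective sample size $(1-r)\pi N$. Imputation removes the factor $\pi$ whenever $n\pi\to\infty$.

### 3.3 Minimax Mean Squared Error

Define the rate $\varepsilon$ and the estimator $\tilde\theta$ by the following table.

| Failure | Messages | $\varepsilon$ | $\tilde\theta$ | $\varepsilon=O(N^{-1})$ if and only if |
|---|---|---|---|---|
| ignorable | criterion | $1/(sn^2)$ | $\theta^{\rm diff}$ | $s\gtrsim k/n$ |
| ignorable | unrestricted | $1/(sn^3)$ | $\theta^{\rm ref}$ | $s\gtrsim k/n^2$ |
| informative | criterion | $1/n^2$ | $\theta^{(0)}$ | $k\lesssim n$ |
| informative | unrestricted | $\min\{n,\log(ek/s)\}/n^3$ | $\theta^{\rm med}$ | $k\min\{n,\log(ek/s)\}\lesssim n^2$ |

**Theorem 3.7.** In each row, for all $n\ge1$, $1\le s\le k$ and $P\in\mathcal P$,
$$\mathbb E\|\tilde\theta-\hat\theta\|^2\le C\Big(\varepsilon+\frac1{nN}\Big),\qquad \mathbb E\|\tilde\theta-\theta_0\|^2\le C\Big(\frac1N+\varepsilon\Big).$$
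If $P$ is fixed, $n\to\infty$ and $N\varepsilon\to0$, then $\sqrt N(\tilde\theta-\theta_0)\xrightarrow{d}\mathbf N(0,\Sigma)$ and $N\,\mathbb E\|\tilde\theta-\theta_0\|^2\to\operatorname{Tr}\Sigma$.

**Theorem 3.8.** For each $d\ge1$ there are a quadratic criterion, a class $\mathcal P$ and a constant $c_0>0$ such that, in each row,
$$\inf_{\check\theta}\ \sup\ \mathbb E\|\check\theta-\theta_0\|^2\ \ge\ c_0\Big(\frac1N+\varepsilon\Big).$$
The infimum is over all estimators that use the permitted messages. The supremum is over $P\in\mathcal P$ and the permitted failure rules. The bound holds for all $n\ge1$ and $1\le s\le k$ under ignorable failure, and for $1\le s\le k/2$ under informative failure.

The proofs are in Appendices D and E.

The first two rows show that a responder's criterion function does not carry all of its useful information. Any method restricted to criterion messages can need $n$ times as many responders as $\theta^{\rm ref}$.

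The contrast is stronger under informative failure. If half of the machines drop out, no criterion messages from the other half improve the worst-case rate of simple averaging. Yet one vector $\tilde b_i$ from a single, adversarially chosen machine gives full efficiency when $k\log(ek)=o(n^2)$.

## 4 Examples

We evaluate the limiting covariance in two of the models considered by Huang and Huo. These are calculations from Theorem 3.4, not simulations.

### 4.1 Logistic Regression

Let the model be correctly specified, with covariate $x$ and conditional variance $w=\operatorname{Var}(y\mid x)$. The Hessian $-wxx^t$ depends only on $x$, while the score has conditional mean zero. Hence $\kappa^\perp=\kappa$ and
$$\Gamma=\Sigma\,\mathbb E[w^2(x^t\Sigma x)xx^t]\,\Sigma-\Sigma .$$
For $\theta_0=0$ and independent $\mathrm{Unif}(-1,1)$ covariates, $\Sigma=12I$ and $\Gamma=(d-\frac15)\Sigma$. A response rate $\pi$ therefore multiplies the asymptotic covariance by $1+(d-\frac15)/(n\pi)$.

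At $d=20$, $n=1024$ and $\pi=1/2$, this formula gives $1.04$, against $2$ when incomplete machines are discarded. The approximation presumes that $s$ is large compared with the $\binom{d+2}2$ regressors in Step 3.

### 4.2 Beta Distribution

The Hessian of the $\mathrm{Beta}(\alpha,\beta)$ log-likelihood does not depend on the observation, so $\Gamma=0$. By Theorem 3.4(b), when $k=o(n^3)$, efficiency needs only $s\to\infty$ and $s\gg k/n^2$. The same holds for any full exponential family in its natural parameter, under our assumptions.

## 5 Conclusion

In the one-step scheme, the first round already supplies the linear term of the centralized estimator. The second round only has to estimate a bias of order $1/n$ that is common to all machines, and a small set of responders can do this. We have found how small this set can be, and the efficiency loss at the threshold for criterion messages.

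Correcting many cheap, biased quantities with a few accurate ones is a familiar idea. Besides survey sampling, it underlies multilevel Monte Carlo (Giles, 2015) and prediction-powered inference (Angelopoulos et al., 2023). The estimator $\theta^{\rm diff}$ is of this type. In federated optimization, Jhunjhunwala et al. (2022) use stored updates in place of those of absent clients, with the aim of faster numerical convergence.

Our results have three limits. They concern fixed dimension and a first round consisting of plain M-estimators. Theorem 3.5 gives a least favorable family for every positive definite pair $(\Sigma,\Gamma)$, and does not assert a local bound at every distribution. Finally, we have not determined the rate under informative failure of a vanishing fraction of the machines.

## Appendix Overview

Appendix A proves the standard second-order expansion in the moment form that we need. Appendices B, C, D and E prove Theorems 3.4, 3.5, 3.7 and 3.8, in that order.

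We write $Y=O_*(a)$ if $(\mathbb E\|Y\|^q)^{1/q}\le C_qa$ for every $q\ge1$, uniformly over $\mathcal P$ and the sample sizes. These bounds multiply by Hölder's inequality, and pass to averages by Minkowski's inequality. By the Marcinkiewicz–Zygmund inequality, an average of $\ell$ i.i.d. terms that are $O_*(a)$ differs from its mean by $O_*(a\ell^{-1/2})$.

## A Expansions of Local M-estimators

Define $\Phi_0$ and $Q_0$ as in Section 2.4, with $\theta_0,H,J,M_0$ in place of $\theta_S,H_S,J_S,M_S$. The map $\Phi_0$ is homogeneous quadratic. Put $b=\mathbb E\,Q_0(m(X;\cdot))$.

Let $L_S$ and $K_S$ be the averages of $\psi$ and $\kappa$ over $S$. Both have mean zero. With $T[u,v]=\frac12JM_0^{(3)}(\theta_0)[u,v]$, we have
$$Q_0(M_S)=K_SL_S+T[L_S,L_S].$$
A subscript $i$ stands for $S_i$.

**Lemma A.1.** For an i.i.d. sample $S$ of size $\ell$,
$$\theta_S-\theta_0=L_S+Q_0(M_S)+\rho_S,\qquad \rho_S=O_*(\ell^{-3/2}).$$
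Moreover, $L_S=O_*(\ell^{-1/2})$, $Q_0(M_S)=O_*(\ell^{-1})$, $\mathbb E\,Q_0(M_S)=b/\ell$ and $\dot M_S(\theta_S)=O_*(\ell^{-2})$.

*Proof.* We localize as in Zhang et al. (2013). Put $\delta'=\min\{\delta,\lambda/(8G_1)\}$, and let $E$ be the event on which
$$\frac1\ell\sum_{x\in S}B(x)\le2G_1,\qquad \|\ddot M_S(\theta_0)-H\|\le\frac\lambda4,\qquad \|\dot M_S(\theta_0)\|<\frac{\lambda\delta'}4 .$$
Markov's inequality gives $\Pr(E^c)\le C_q\ell^{-q}$ for every $q$.

On $E$ we have $\ddot M_S\preceq-\lambda I/2$ within distance $\delta'$ of $\theta_0$. Hence, for $\|u\|\le\delta'$,
$$M_S(\theta_0+u)-M_S(\theta_0)\le\|\dot M_S(\theta_0)\|\,\|u\|-\lambda\|u\|^2/4 .$$
The right side is negative when $\|u\|=\delta'$. By concavity, $\theta_S$ lies in the open ball. Thus, on $E$, $\dot M_S(\theta_S)=0$, and $e=\theta_S-\theta_0$ satisfies $\|e\|\le4\|\dot M_S(\theta_0)\|/\lambda$. On $E^c$ we use the compactness of $\Theta$ and the envelope $B$. It follows that $e=O_*(\ell^{-1/2})$ and $\dot M_S(\theta_S)=O_*(\ell^{-2})$.

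Since $M_S^{(3)}(\theta_0)-M_0^{(3)}(\theta_0)=O_*(\ell^{-1/2})$, Taylor's formula gives
$$J\dot M_S(\theta_S)=L_S-e+K_Se+T[e,e]+O_*(\ell^{-3/2}).$$
Both $L_S$ and $K_S$ are $O_*(\ell^{-1/2})$, so $e=L_S+O_*(\ell^{-1})$. Substituting this into the two quadratic terms proves the expansion. Finally, $Q_0(M_S)$ is $\Phi_0$ evaluated at an average of $\ell$ i.i.d. centered vectors, so its mean is $b/\ell$. ∎

Let $\beta=\mathbb E\theta_1-\theta_0=b/n+\mathbb E\rho_1$. The linear terms cancel when we subtract a pooled estimator from the average of the corresponding local estimators. Hence, for fixed $R$,
$$\theta^{(0)}-\hat\theta=\beta+O_*(n^{-1}k^{-1/2}),\qquad \frac1s\sum_{i\in R}\theta_i-\theta_R=\beta+O_*(n^{-1}s^{-1/2}).\tag{A.1}$$

**Lemma A.2.** For an i.i.d. sample $S$ of size $\ell$, the coefficients of $\Phi_S-\Phi_0$ are $O_*(\ell^{-1/2})$, and $\hat b(S)-b=O_*(\ell^{-1/2})$.

*Proof.* By Lemma A.1 and Assumption 3.3, both $H_S-H$ and $M_S^{(3)}(\theta_S)-M_0^{(3)}(\theta_0)$ are $O_*(\ell^{-1/2})$. In either case of the definition of $J_S$, we have $\|J_S-J\|\le2\lambda^{-2}\|H_S-H\|$. This proves the first claim.

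Moving from $\theta_0$ to $\theta_S$ changes each of $\dot m(x;\cdot)$ and $\ddot m(x;\cdot)$ by at most $B(x)\|\theta_S-\theta_0\|$. So $\hat b(S)$ is within $O_*(\ell^{-1/2})$ of the average of $Q_0(m(x;\cdot))$ over $S$. That average is $b+O_*(\ell^{-1/2})$. ∎

## B Proof of Theorem 3.4

The idea is to write each gradient as a quadratic polynomial in $\theta_i$ plus a residual. The regression reproduces the polynomial exactly, so only the residual needs analysis.

Put $e_i=\theta_i-\theta_0$, $\eta=\theta^{(0)}-\theta_0$ and $h=N^{-1/2}+n^{-1}$. By Lemma A.1 and (A.1), $\eta=O_*(h)$. In both parts of the theorem, $k=o(n^2s)$ and $k=o(n^3)$. Therefore
$$\tau:=n^{-3/2}s^{-1/2}+(ns)^{-1/2}h+h^2=o(N^{-1/2}).$$

**Step 1: the residual.** By the definition of $\kappa^\perp$, we have $K_i=\Lambda(L_i)+K_i^\perp$, where $K_i^\perp$ is the local average of $\kappa^\perp$ and $\Lambda$ is a nonrandom linear map. The norm of $\Lambda$ is bounded for large $n$, because $\Sigma(P_n)\to\Sigma\succ0$.

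Put $p(u)=\Lambda(u)u+T[u,u]$ and $\xi_i=K_i^\perp L_i$. Lemma A.1 gives
$$L_i=e_i-p(e_i)-\xi_i+\zeta_i,\qquad \zeta_i=p(e_i)-p(L_i)-\rho_i=O_*(n^{-3/2}).$$
Both $\xi_i$ and $\zeta_i$ depend only on $S_i$. Also, $\xi_i=O_*(n^{-1})$ and $\mathbb E\xi_i=n^{-1}\mathbb E[\kappa^\perp\psi]=0$.

Let $y_i=J\dot M_i(\theta^{(0)})$. By Taylor's formula, $y_i=L_i-\eta+K_i\eta+O_*(h^2)$. Thus $\bar y=\bar L-\eta+O_*(h^2)$, and
$$y_i=\{e_i-p(e_i)-\eta\}+v_i,\qquad v_i=-\xi_i+\zeta_i+K_i\eta+O_*(h^2).\tag{B.1}$$
The term in braces is a quadratic polynomial in $\theta_i$ whose coefficients do not depend on $i$.

**Step 2: the regressors.** Let $z_i$ list the monomials of degree at most two in $\sqrt n\,e_i$, starting with the constant $1$. Put $W=s^{-1}\sum_{i\in R}z_iz_i^t$.

It suffices to argue along subsequences on which the covariance of $(\psi,\kappa^\perp)$ converges. By Lyapunov's central limit theorem and Lemma A.1,
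$$(\sqrt n\,e_i,\sqrt nL_i,\sqrt nK_i^\perp)\xrightarrow{d}(Z,Z,Z'),$$
where $(Z,Z')$ is centered Gaussian and $Z\sim\mathbf N(0,\Sigma)$. The limits $Z$ and $Z'$ are uncorrelated, hence independent. All joint moments converge, since moments of every order are bounded. Therefore
$$n\,\mathbb E[\xi_iz_i^t]\to0,\qquad n^2\,\mathbb E[\xi_i\xi_i^t]\to\mathbb E[Z'\Sigma Z'^t]=\Gamma.$$

The matrix $\mathbb E[z_iz_i^t]$ has a positive definite limit, because $Z$ has a density. Since $s\to\infty$, we conclude that $W$ is invertible with probability tending to one, and
$$W^{-1}=O_P(1),\qquad \bar z-\bar z_R=O_*(s^{-1/2}),\qquad \frac1s\sum_{i\in R}\xi_iz_i^t=o_P(n^{-1}).\tag{B.2}$$

**Step 3: the imputation error.** Let $\hat y=Jk^{-1}\sum_i\hat p(\theta_i)$. Least squares is linear in the responses and reproduces the polynomial in (B.1). Also, $W^{-1}\bar z_R$ is the first unit vector. Hence
$$\hat y-\bar y=\bar v_R-\bar v+\Big(\frac1s\sum_{i\in R}v_iz_i^t\Big)W^{-1}(\bar z-\bar z_R).\tag{B.3}$$

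We have $\bar\zeta_R-\bar\zeta=O_*(n^{-3/2}s^{-1/2})$ and $(\bar K_R-\bar K)\eta=O_*((ns)^{-1/2}h)$. Moreover, $v_i+\xi_i=O_*(n^{-3/2}+n^{-1/2}h+h^2)$. By (B.2), the terms of $v_i$ other than $-\xi_i$ contribute $O_P(\tau)$ to (B.3).

The term $-\xi_i$ contributes
$$-\bar\xi_R+O_*(n^{-1}k^{-1/2})+o_P(n^{-1}s^{-1/2}).$$
In part (a) this equals $-\bar\xi_R+o_P(N^{-1/2})$. In part (b), $\kappa^\perp=0$ almost surely for large $n$, so $\xi_i=0$ and there is no contribution. In both cases,
$$\hat y=\bar L-\eta-\bar\xi_R+o_P(N^{-1/2})=O_P(h).$$

**Step 4: the update.** Let $\hat H=\ddot M_R(\theta^{(0)})=H+O_*((ns)^{-1/2}+h)$. Then
$$\theta^{\rm imp}-\theta_0=\eta+\hat H^{-1}H\hat y=\eta+\hat y+O_P(\tau)=\bar L-\bar\xi_R+o_P(N^{-1/2}).$$
Since $\sqrt N\bar L\xrightarrow{d}\mathbf N(0,\Sigma)$, part (b) follows.

For part (a), Lyapunov's theorem gives
$$\sqrt N\,\bar\xi_R=\sqrt{\frac k{ns}}\;\frac1{\sqrt s}\sum_{i\in R}n\xi_i\xrightarrow{d}\mathbf N(0,c\Gamma).$$
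This settles the case $c=0$. If $c>0$, then $s/k\to0$. Removing the responders' terms from $\sqrt N\bar L$ changes it by $O_*(\sqrt{s/k})$, and what remains is independent of $\bar\xi_R$. So the two limiting covariances add. ∎

## C Proof of Theorem 3.5

We construct a model in which each local estimator is a ratio of two log-normal variables. Moving variance from the denominator to the numerator leaves the law of the ratio unchanged, but changes $\theta_0$.

**Step 1: a scalar model.** Let $m(x,y;\vartheta)=x\vartheta-y\vartheta^2/2$, for $y\ge0$ and $\vartheta\in[-3,3]$. The local criterion is determined by the local means $(\bar X,\bar Y)$. Its maximizer is the projection of $\bar X/\bar Y$ on $[-3,3]$.

Fix $v>0$, and let $|\mu|,|t|\le s^{-1/4}$ with $s$ large. Every log-normal law is infinitely divisible (Thorin, 1977). So there are independent nonnegative variables $X,Y$ whose means over $n$ copies satisfy
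$$\log\bar X\sim\mathbf N\Big(\mu,\frac{v+t}n\Big),\qquad \log\bar Y\sim\mathbf N\Big(-\mu,\frac{v-t}n\Big).$$
The target is $\vartheta_0=\mathbb EX/\mathbb EY=\exp(2\mu+t/n)$.

We check that the moments are bounded uniformly in $n$. They are finite because $0\le X\le n\bar X$. Put $u=e^{(v+t)/n}-1$. The $j$th moment of $\bar X/\mathbb E\bar X$ is $(1+u)^{j(j-1)/2}$, which is the sum of $u^{\#\text{edges}}$ over all graphs on $j$ labelled vertices. By the moment–cumulant formula, the $j$th cumulant is the same sum over connected graphs. A connected graph has at least $j-1$ edges, so this cumulant is $O(n^{-(j-1)})$.

The $j$th cumulant of $X$ is $n^{j-1}$ times that of $\bar X$, and is therefore bounded. The same holds for $Y$. Uniformly in $(\mu,t)$, the means of $X$ and $Y$ tend to $1$ and their variances tend to $v$. Thus Assumptions 3.1–3.3 hold with fixed constants for large $n$.

In this model, $\psi=(X-\vartheta_0Y)/\mathbb EY$ and $\kappa=1-Y/\mathbb EY$. Hence $\operatorname{Var}\psi\to2v$, $\operatorname{Var}\kappa\to v$ and $\operatorname{Cov}(\kappa,\psi)\to v$. It follows that $\operatorname{Var}\kappa^\perp\to v/2$. Uniformly in $(\mu,t)$, we obtain $\Sigma(P)\to2v$ and $\Gamma(P)\to v^2$.

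**Step 2: the information bound.** Put $(U,V)=\sqrt n(\log\bar X,\log\bar Y)$ and $a=\sqrt n\mu$. A responder reveals
$$(U,V)\sim\mathbf N(a,v+t)\otimes\mathbf N(-a,v-t).$$
Any other machine reveals a function of $U-V\sim\mathbf N(2a,2v)$, and we give the central machine $U-V$ itself.

At $(a,t)=(0,0)$, each machine has Fisher information $2/v$ for $a$. Each responder has information $1/v^2$ for $t$, the other machines have none, and the cross information is zero.

Take $\mu=h_1/\sqrt N$ and $t=h_2/\sqrt s$, so that $a=h_1/\sqrt k$. These Gaussian location-scale experiments are locally asymptotically normal in $h=(h_1,h_2)$, with information $\mathcal I=\operatorname{diag}(2/v,1/v^2)$. Also,
$$\sqrt N(\vartheta_0-1)\to Dh,\qquad D=(2,\sqrt c),\qquad D\mathcal I^{-1}D^t=2v+cv^2 .$$

**Step 3: general matrices.** Write $\Sigma=A_0A_0^t$ and $\Gamma=A_0\operatorname{diag}(g_j)A_0^t$, with $g_j>0$. Put $v_j=2g_j$ and $A=A_0\operatorname{diag}(2v_j)^{-1/2}$. Then
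$$\Sigma=A\operatorname{diag}(2v_j)A^t,\qquad \Gamma=A\operatorname{diag}(v_j^2)A^t .$$
Take $d$ independent scalar models with $v=v_j$, add their criteria, and use the parameter $\theta=A\vartheta$. Let $\mathcal P_n$ be the resulting family.

The change of parameter sends $\psi$ to $A\psi$ and $\kappa^\perp$ to $A\kappa^\perp A^{-1}$, which proves (i). The product experiment is locally asymptotically normal. Its matrices $D$ and $\mathcal I$ satisfy $D\mathcal I^{-1}D^t=\Sigma+c\Gamma$.

We now use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that experiments are locally asymptotically normal with nonsingular information $\mathcal I$, and that $\sqrt N\{\theta_0(h)-\theta_0(0)\}\to Dh$. The theorem states that every estimator satisfies
$$\sup_{F\text{ finite}}\ \liminf_n\ \max_{h\in F}\mathbb E_h\,\phi\big(\sqrt N\|\tilde\theta-\theta_0(h)\|\big)\ge\mathbb E\,\phi(\|Z\|),\qquad Z\sim\mathbf N(0,D\mathcal I^{-1}D^t).$$
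For each finite $F$, the corresponding distributions eventually belong to $\mathcal P_n$. This proves (ii). ∎

## D Proof of Theorem 3.7

It suffices to bound $\mathbb E\|\tilde\theta-\hat\theta\|^2$. The other claims then follow from $\hat\theta-\theta_0=\bar L+O_*(N^{-1})$ and $N\,\mathbb E\|\bar L\|^2=\operatorname{Tr}\Sigma$.

For $\theta^{\rm diff}$, subtract the two relations in (A.1). For $\theta^{(0)}$, use (A.1) and $\|\beta\|\le C/n$. Two rows remain.

**The refined estimator.** Put $\ell=ns$. For $i\in R$, let $F_i=M_i-M_R$ and $Z_i=(\dot F_i(\theta_0),\ddot F_i(\theta_0))$. The first three derivatives of $F_i$ at $\theta_0$ are $O_*(n^{-1/2})$. By Taylor's formula and Lemma A.1, the argument of $\Phi_{S_R}$ in $Q_{S_R}(M_i)$ is
$$\big(\dot F_i(\theta_R)+\dot M_R(\theta_R),\ \ddot F_i(\theta_R)\big)=Z_i+O_*(n^{-1/2}\ell^{-1/2}+\ell^{-1}).$$
Since $\ell\ge n$, Lemma A.2 gives $Q_{S_R}(M_i)=\Phi_0(Z_i)+O_*(n^{-1}\ell^{-1/2})$.

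The vectors $Z_i$ are the arguments of $\Phi_0$ in $Q_0(M_i)$, centered by their average over $R$. Because $\Phi_0$ is homogeneous quadratic,
$$\frac1s\sum_{i\in R}\Phi_0(Z_i)=\frac1s\sum_{i\in R}Q_0(M_i)-Q_0(M_R).$$
By Lemma A.1, the right side equals $s^{-1}\sum_{i\in R}\theta_i-\theta_R-\bar\rho_R+\rho_{S_R}$. Consequently,
$$\theta^{(0)}-\theta^{\rm ref}=\bar\rho_R-\rho_{S_R}+\frac{\hat b(S_R)}n+O_*(n^{-1}\ell^{-1/2}).$$
Each of $\bar\rho_R-\mathbb E\rho_1$, $\rho_{S_R}$ and $(\hat b(S_R)-b)/n$ is $O_*(n^{-1}\ell^{-1/2})$. Thus $\theta^{(0)}-\theta^{\rm ref}=\beta+O_*(n^{-3/2}s^{-1/2})$, and (A.1) gives the bound.

**The median estimator.** By (A.1),
$$\theta^{\rm med}-\hat\theta=-\frac1{ns}\sum_{i\in R}(\tilde b_i-b)+O_*(n^{-3/2}+n^{-1}k^{-1/2}).\tag{D.1}$$
The remainder does not involve $R$, and $n^{-3}\le\varepsilon$. Note also that $2\le\nu\le3\log(ek/s)$. If $n<2\nu-1$, then the first term is $b/n$ and $\varepsilon\ge1/(6n^2)$, so the bound holds.

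Suppose that $n\ge2\nu-1$. Fix a coordinate, and let $u_i$ be that coordinate of $\tilde b_i-b$. By Lemma A.2, each block estimate has MSE at most $\sigma^2=C\nu/n$. If $|u_i|>t$, then at least $\nu$ of the independent blocks have error larger than $t$. Hence
$$\Pr(|u_i|>t)\le\binom{2\nu-1}{\nu}\Big(\frac{\sigma^2}{t^2}\Big)^\nu\le\Big(\frac{2\sigma}t\Big)^{2\nu}.$$
Integrating gives $\mathbb E|u_i|^\nu\le2(2\sigma)^\nu$.

However $R$ is chosen, two applications of Jensen's inequality now give
$$\mathbb E\Big(\frac1s\sum_{i\in R}u_i\Big)^2\le\mathbb E\Big(\frac1s\sum_{i=1}^k|u_i|^\nu\Big)^{2/\nu}\le4\sigma^2\Big(\frac{2k}s\Big)^{2/\nu}\le4e^2\sigma^2 .$$
The first term of (D.1) therefore has second moment at most $C\nu/n^3$. Since $\nu\le\min\{n,3\log(ek/s)\}$, this is at most $C\varepsilon$. ∎

## E Proof of Theorem 3.8

Let $\Theta=[-3,3]^d$, and write $\theta_{[j]}$ for the coordinates of $\theta$. For $x\in\mathbb R$ and $y\ge0$, set
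$$m(x,y;\theta)=x\theta_{[1]}-\tfrac12y\theta_{[1]}^2-\tfrac12\sum_{j\ge2}\theta_{[j]}^2 .$$

For two laws with densities $f,f'$, call $\omega=\int\min(f,f')$ their overlap. If their Kullback–Leibler divergence is at most $K$, then
$$\omega\ge\tfrac12e^{-K},\qquad \omega\ge1-\sqrt{K/2}\tag{E.1}$$
(Tsybakov, 2009, Lemmas 2.5 and 2.6). If two targets are at distance $g$ and the laws of the observations have overlap $\omega$, then the two risks of any estimator sum to at least $\omega g^2/2$.

Taking $Y=1$ and $X\sim\mathbf N(\mu,1)$, with $\mu\in\{0,N^{-1/2}\}$, gives a lower bound of order $1/N$ even when all data are observed. It remains to prove a bound of order $\varepsilon$. For unrestricted messages we need explicit laws for single observations, so we use inverse Gaussian variables in place of the log-normal ones.

**Lemma E.1.** There is a class $\mathcal P$ with the following property. For every $n\ge1$ and $\Delta\in(0,1]$, it contains distributions $P,P'$ such that:

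(i) $\theta_i$ has the same law under $P$ and $P'$;

(ii) $\|\theta_0(P)-\theta_0(P')\|\ge\Delta/(2n)$;

(iii) the divergence between the two laws of $M_i$ is at most $2\Delta^2$, and that between the two laws of $S_i$ is at most $2n\Delta^2$.

*Proof.* The inverse Gaussian law $\mathrm{IG}(a)$ with mean one has density and Laplace transform
$$f_a(v)=\sqrt{\frac a{2\pi v^3}}\exp\Big\{-\frac{a(v-1)^2}{2v}\Big\},\qquad \mathcal L_a(t)=\exp\big\{a-a\sqrt{1+2t/a}\big\}.$$
We use two classical facts (Tweedie, 1957). First, the mean of $n$ independent copies has law $\mathrm{IG}(na)$. Second, the reciprocal of an $\mathrm{IG}(a)$ variable has density $vf_a(v)$, and hence Laplace transform
$$-\mathcal L_a'(t)=(1+2t/a)^{-1/2}\mathcal L_a(t).\tag{E.2}$$

For $a,a'\in[1,2]$, let $P_{a,a'}$ be the law of $(X,Y)$, where $X=X'+X''$ and the following three variables are independent:
$$X'\sim\mathrm{IG}(a),\qquad X''\sim\mathrm{Gamma}\Big(\text{shape }\frac1{2n},\ \text{scale }\frac2a\Big),\qquad Y\sim\mathrm{IG}(a').$$
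All moments are bounded uniformly in $n,a,a'$. We have $H=-I$ and $\theta_0=(1+\frac1{na},0,\dots,0)$. So these laws, together with the Gaussian laws above, lie in one class $\mathcal P$ with $\delta=\lambda=1$.

The local mean $\bar X$ has Laplace transform $(1+2t/(na))^{-1/2}\mathcal L_{na}(t)$. By (E.2), $1/\bar X\sim\mathrm{IG}(na)$. Therefore
$$\bar X/\bar Y\overset d=\frac1{VV'},\qquad V\sim\mathrm{IG}(na),\quad V'\sim\mathrm{IG}(na')\ \text{ independent}.$$
This law is symmetric in $a$ and $a'$, and $\theta_i$ is a function of $\bar X/\bar Y$. Take $P=P_{1,1+\Delta}$ and $P'=P_{1+\Delta,1}$. Then (i) holds. The targets differ by $\Delta/\{n(1+\Delta)\}$, which gives (ii).

For (iii), let $\chi(z)=z-1-\log z$, so that $\chi(z)\le(z-1)^2/z$. By (E.2), $\mathbb E[(V-1)^2/V]=1/a$ when $V\sim\mathrm{IG}(a)$. Thus the divergence from $\mathrm{IG}(a)$ to $\mathrm{IG}(za)$ is $\chi(z)/2$, for every $a$. Between gamma laws with common shape $1/(2n)$ and rate ratio $z$, the divergence is $\chi(z)/(2n)$.

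Here $z=(1+\Delta)^{\pm1}$, so $\chi(z)\le\Delta^2$. The divergence for $(1/\bar X,\bar Y)$, which determines $M_i$, is at most $\Delta^2$. The divergence for $(X',X'',Y)$ is at most $\Delta^2+\Delta^2/(2n)$. Taking functions does not increase divergence, so (iii) follows. ∎

Let $U_i$ be what machine $i$ reveals if it responds. For criterion messages, put $U_i=M_i$ and $w=1$. For unrestricted messages, put $U_i=S_i$ and $w=n$. In both cases $\theta_i$ is a function of $U_i$, and the divergence between the two laws of $U_i$ is at most $2w\Delta^2$.

**Ignorable failure.** Take $\Delta^2=1/(sw)$. By Lemma E.1(i), the machines outside $R$ contribute no divergence, whatever their number. The total divergence is at most $2sw\Delta^2=2$. By (E.1) and Lemma E.1(ii), the larger of the two risks is at least a constant times $1/(swn^2)=\varepsilon$.

**Informative failure.** We adapt the overlap argument used for contamination models (Chen, Gao and Ren, 2018), so that it also matches the messages of the missing machines. Take
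$$\Delta^2=\min\Big\{1,\frac{\log(ek/s)}{10w}\Big\}.$$
Let $f,f'$ be the densities of $U_i$ under $P,P'$, and let $\omega$ be their overlap. Their divergence is at most $K=\frac15\log(ek/s)$.

We claim that $\omega\ge s/k$. If $2\le k/s\le4$, then $K\le1/2$, and the second bound in (E.1) gives $\omega\ge1/2\ge s/k$. If $k/s>4$, then $K\le\log(k/(2s))$, and the first bound gives the claim.

Flag the machines independently given the data. Under $P$, flag machine $i$ with probability $\min\{1,f'(U_i)/f(U_i)\}$. Under $P'$, use $\min\{1,f(U_i)/f'(U_i)\}$. Define the record of machine $i$ to be $(1,U_i)$ if it is flagged, and $(0,\theta_i)$ otherwise.

The flagged part of the record has density $\min(f,f')$ under both distributions. The unflagged part is the law of $\theta_i$ minus the image of the flagged part. By Lemma E.1(i), it too is the same under both. So the $k$ records have the same joint law under $P$ and $P'$.

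Let $E$ be the event that at least $s$ machines are flagged. On $E$, let $R$ consist of the first $s$ flagged machines. Otherwise, let $R=\{1,\dots,s\}$. A binomial law with integer mean has that mean as a median (Kaas and Buhrman, 1980). Since $\omega\ge s/k$, this gives $\Pr(E)\ge1/2$.

The event $E$ is determined by the records. On $E$, everything available to the central machine is the same function of the records under $P$ and $P'$. The two risks therefore sum to at least
$$\frac{\Pr(E)}2\Big(\frac\Delta{2n}\Big)^2\ge\frac{\Delta^2}{16n^2}.$$
For $w=1$ this is at least $1/(160n^2)$. For $w=n$ it is at least $\min\{n,\log(ek/s)\}/(160n^3)$. In both cases it is at least $\varepsilon/160$. Combining this with the bound of order $1/N$ completes the proof. ∎
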